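# The Exact Regret Region of Probably Anytime-Safe Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which safety has to be learned and yet, with probability at least $1-\delta$, every action played must be safe. For finitely many actions and a general compact class of instances, we determine exactly which upper semicontinuous functions $r$ allow one policy to have regret at most $(r(\nu)+o(1))\ln(T/\delta)$ at all instances $\nu$. The answer is given by a noiseless game in which actions are unlocked one at a time. It extends the Graves–Lai theorem to safe exploration and has two contrasting consequences. For variance-constrained combinatorial semi-bandits, one policy attains the optimal leading constant at every instance without ties, for every downward-closed family and arbitrary reward laws on $[0,1]$. In general, however, instance-optimal safe policies do not exist. In a safe linear bandit with two dimensions and three actions, every policy can be forced to lose an arbitrarily large factor.

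## 1 Introduction

Mara runs a chemical reactor. She has a routine setting and a new setting that might give a higher yield, but she may not try the new one until she is confident that it will not overheat. Routine production provides evidence about overheating, although slowly. A stress test provides the same evidence quickly and yields no product.

Should Mara run the test? If the new setting is better, every day of routine production is a loss, so she should. If it is worse, routine production is optimal and its evidence is free, so she should not. She can learn which case holds only after the evidence has been collected.

This dilemma is absent from the asymptotic theory of unconstrained bandits. There, a negligible number of samples of each action locates the instance, and the agent then follows the cheapest exploration plan for it. Under a safety constraint, even the first sample of an action must be earned. We ask what regret is achievable in this situation, including the leading constant.

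**Literature review.** Without constraints, the optimal constant in front of $\ln T$ was found by Lai and Robbins (1985) for independent arms and by Graves and Lai (1997) for structured models. It is the value of a convex program. Under regularity conditions, one policy attains it at all instances (Combes et al., 2017; Dong and Ma, 2023). Hu and Wei (1989) and Fuh and Hu (2000) obtained exact constants when arms must be used in a prescribed order. In our problem the order is chosen by the agent, and permission to advance depends on the data.

Hou, Tan and Zhong (2023) formulated the *probably anytime-safe* constraint for combinatorial semi-bandits with a variance budget. Their lower bound is proved for particular path instances. It differs from their upper bound by factors $K$ and $K^2$, where $K$ is the solution size, and they ask whether the gap can be closed. For safe linear bandits, Amani et al. (2019), Khezeli and Bitar (2020) and Pacchiano et al. (2021) bound the order of the regret. Our notion of reachability follows the safe-set expansion of Sui et al. (2015).

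Other instance-dependent results allow unsafe actions during learning (Chen et al., 2022; Zuo et al., 2026) or concern best-arm identification (Wang et al., 2022; Shang et al., 2023). The lower bound of Wang et al. gives the learner access to all safe actions from the start, so it does not charge for reaching them. We know of no earlier characterization of the leading constant for general structured bandits under an anytime safety constraint.

**Main Contributions.** First, we characterize the achievable regret profiles (Theorems 4.1 and 4.2). An upper semicontinuous profile is achievable if and only if its average under every prior is at least the value of an *unlocking game*. The class of instances may be nonparametric, and the safety rule need not be linear or convex.

Second, we show that instance optimality can fail by an arbitrarily large factor, already in safe linear bandits (Theorem 4.5). The general answer therefore has to be a region of profiles rather than one optimal function. The best constant at a single instance is also NP-hard to compute (Proposition 4.6).

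Third, for the problem of Hou, Tan and Zhong we obtain the exact constant at every instance and one policy that attains it (Theorem 5.1). An explicit bound on this constant removes both factors $K$ and $K^2$ when the variance gap is small (Proposition 5.2).

## 2 Problem Setup

Let $\mathcal A$ be a finite set of actions. Playing $a$ produces an independent observation in a Polish space, and the reward is a known Borel function of that observation. An *instance* $\nu=(\nu_a)_{a\in\mathcal A}$ lists the observation laws, and $\mu_a(\nu)$ is the mean reward. Two instances *agree on* $U\subset\mathcal A$ if their laws coincide for every $a\in U$.

The agent knows a class $\mathcal M$ of instances, equipped with the weak topology. It also knows the set $\mathcal U_a\subset\mathcal M$ of instances at which $a$ is unsafe. If $\mathcal U_a=\emptyset$, then $a$ is *absolutely safe*. Safety is required on $\mathcal M$, and small regret on a subclass $\mathcal M^\circ$.

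**Assumption 2.1.** The class $\mathcal M$ is compact, each $\mathcal U_a$ is closed, and each $\mu_a$ is continuous. Rewards are sub-Gaussian with a common parameter. The subclass $\mathcal M^\circ$ is nonempty and open in $\mathcal M$, and the set of safe actions is locally constant on it.

Put $R_0(\nu)=\emptyset$ and
$$R_{j+1}(\nu)=\{a:\text{no instance in }\mathcal U_a\text{ agrees with }\nu\text{ on }R_j(\nu)\}.$$
These sets increase to a set $R(\nu)$ of safe actions, which we call *reachable*.

**Assumption 2.2.** At every $\nu\in\mathcal M^\circ$, some optimal safe action is reachable.

For $\nu\in\mathcal M^\circ$, let $\mu^\star(\nu)$ be the largest mean of a safe action. The gap $\Delta_a(\nu)=(\mu^\star(\nu)-\mu_a(\nu))_+$ is continuous and is bounded by some $\bar\Delta>0$. Define
$$\mathrm{Reg}_T(\nu)=\mathbb E_\nu\sum_{t=1}^T\Delta_{A_t}(\nu),\qquad \mathcal B_a=\{\nu\in\mathcal M^\circ:\Delta_a(\nu)>0\}.$$
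An instance in $\mathcal M^\circ$ is *regular* if its optimal safe action $a^\star(\nu)$ is unique. Each $\mathcal B_a$ is open, and so is the set of regular instances. These sets are therefore $\sigma$-compact.

Fix confidence levels $\delta_T\to0$. We assume that
$$\ell=\ell_T:=\ln(T/\delta_T)=T^{o(1)},\qquad \frac{\ln(1/\delta_T)}{\ell_T}\to\lambda\in[0,1],$$
and put $\kappa=1-\lambda$. For example, $\delta_T=T^{-c}$ gives $\lambda=c/(1+c)$. Policies may be randomized and may know $T$.

**Definition 2.3.** A policy $\pi$ is *admissible* if

- for all $T$ and $\nu\in\mathcal M$, it plays an unsafe action with probability at most $\delta_T$; and
- $\mathrm{Reg}_T(\nu)=o(T^c)$ for all $c>0$ and $\nu\in\mathcal M^\circ$.

Its *regret profile* is $c^\pi(\nu)=\limsup_T\mathrm{Reg}_T(\nu)/\ell_T$.

Assumption 2.2 is necessary for an admissible policy to exist. If $b\notin R(\nu)$, some instance in $\mathcal U_b$ agrees with $\nu$ on $R(\nu)$. So $b$ is the first unreachable action played with probability at most $\delta_T$, and with probability tending to one the policy stays inside $R(\nu)$.

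## 3 The Unlocking Game and Our Algorithm: SafeUnlock

**The game.** For an *allocation* $x\in[0,\infty)^{\mathcal A}$, write
$$D_x(\nu,\nu')=\sum_a x_a\,\mathrm{KL}(\nu_a,\nu'_a),\qquad 0\cdot\infty=0.$$
The number $x_a$ stands for $x_a\ell$ samples of action $a$.

A player faces an unknown regular instance $\nu$. At stage $j=0,1,\dots$, a set $U_j$ of actions is open, with $U_0=\emptyset$. The player knows the laws of the open actions exactly. A *move* consists of an allocation $x_j\ge x_{j-1}$ supported on $U_j$, with $x_0=0$, and one of three instructions.

- **Open $b\notin U_j$.** This is legal if $D_{x_j}(\nu,\nu')>\lambda$ for every $\nu'\in\mathcal U_b$. Then $U_{j+1}=U_j\cup\{b\}$.
- **Commit to $a\in U_j$.** This is legal if $D_{x_j}(\nu,\nu')>\kappa$ for every $\nu'\in\mathcal B_a$ with $\nu'_a=\nu_a$. The game ends.
- **Quit.** This is always legal, and the game ends.

Legality depends only on the laws of the open actions. Taking $\nu'=\nu$ shows that opened actions are safe and that a legal commitment is to $a^\star(\nu)$.

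A *schedule* $\zeta$ is a complete sequence of moves. If its final allocation is $x$, its cost with quitting penalty $p$ is
$$\mathrm{cost}_p(\zeta,\nu)=\sum_a x_a\Delta_a(\nu)+p\,\mathbb 1\{\zeta\text{ quits}\}.$$

**Definition 3.1.** A *strategy* $s$ is a Borel map with finite range that assigns a legal schedule to each regular instance. It must be *non-anticipating*: if $s(\nu)$ and $s(\nu')$ have the same moves before stage $j$, and $\nu,\nu'$ agree on $U_j$, then their moves at stage $j$ are equal.

For a regular instance $\nu$ and a probability measure $\Pi$ on regular instances, define
$$V(\nu)=\inf\Big\{\sum_a x_a\Delta_a(\nu):\ x\text{ ends a legal schedule that commits}\Big\},$$
$$W(\Pi)=\sup_{p>0}\ \inf_s\int\mathrm{cost}_p(s(\nu),\nu)\,d\Pi(\nu).$$
Thus $V$ is the cost for a player who knows $\nu$ but must still collect the evidence, and $W$ is the cost for a player who knows only the prior. When $\Pi$ is the point mass at $\nu$, we have $W(\Pi)=V(\nu)$.

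**Statistics.** For each action, fix a sequence of continuous $[0,1]$-valued functions $f_{a,1},f_{a,2},\dots$ that determines weak convergence. Write $Pf=\int f\,dP$ and
$$d_U(\nu,\nu')=\max_{a\in U}\ \sup_{k\ge1}\frac{|\nu_af_{a,k}-\nu'_af_{a,k}|}{k},\qquad d_\emptyset=0,\qquad d=d_{\mathcal A}.$$
The distance to an empty set of instances is infinite. Let $\hat\nu$ denote the current empirical laws. After $n$ samples of $a$, Hoeffding's inequality and a union bound over $k\le1/\rho$ give
$$\mathbb P_\nu\big(d_{\{a\}}(\hat\nu,\nu)\ge\rho\big)\le(2/\rho)\,e^{-2n\rho^2}.\tag{1}$$

**Dynamics.** Our algorithm uses two subroutines.

> **Expand$(\rho)$.** Start with $U=\emptyset$. While some $b\notin U$ has $d_U(\hat\nu,\mathcal U_b)>\rho$, play $b$ exactly $\lceil\ell/\rho^2\rceil$ times and add it to $U$.

> **Follow.** The input consists of numbers $\varepsilon,\rho>0$, finitely many schedules $\zeta$, and a compact set of instances $G_\zeta$ for each. To *prune* at stage $j$, discard every $\zeta$ with $d_{U_j}(\hat\nu,G_\zeta)>\rho$, and abort if none remains. For $j=0,1,\dots$:
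> 1. If $j\ge1$, play the newly opened action $\lceil\varepsilon\ell\rceil$ times and prune.
> 2. The surviving schedules have a common next move, with allocation $x_j$. Bring the sample count of each $a\in U_j$ up to $\lceil x_{j,a}\ell\rceil$ and prune again.
> 3. Carry out the instruction of that move. Quitting means aborting.

The inputs will be chosen so that the assertion in step 2 always holds. Each part of the full algorithm uses fresh samples, and a commitment means playing that action until time $T$.

> **SafeUnlock.**
> 1. Draw an input from a finite list at random and run Follow.
> 2. If it aborts, run *Default*: run Expand$(\rho_0)$ and commit to an $a\in U$ with $d_U(\hat\nu,C_a)>\rho_0$. Abort if there is none.
> 3. If Default aborts, run *Base*: run Expand$(\ell^{-1/2})$, followed by UCB on $U$.

Appendix B chooses the list and its probabilities, the radius $\rho_0$, and the compact sets $C_a\subset\mathcal B_a$. They change slowly with $T$.

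## 4 Problem-dependent Bounds

### 4.1 Problem-dependent Upper Bound

**Theorem 4.1 (Upper bound).** Let $\Theta$ be a $\sigma$-compact set of regular instances, for example all of them. Let $r:\Theta\to[0,\infty)$ be upper semicontinuous, and suppose that
$$\int r\,d\Pi\ge W(\Pi)\quad\text{for every probability measure $\Pi$ with compact support in }\Theta.\tag{2}$$
Then SafeUnlock, with suitable parameters, is admissible and has $c^\pi(\nu)\le r(\nu)$ at every $\nu\in\Theta$.

### 4.2 Problem-dependent Lower Bound

**Theorem 4.2 (Lower bound).** For every admissible policy $\pi$ and every probability measure $\Pi$ on regular instances,
$$\int c^\pi\,d\Pi\ge W(\Pi).$$
Moreover, $\liminf_T\mathrm{Reg}_T(\nu)/\ell_T\ge V(\nu)$ at every regular $\nu$.

Together, the two theorems give our main result.

**Corollary 4.3 (The exact regret region).** For $\Theta$ as above and any upper semicontinuous $r:\Theta\to[0,\infty)$, some admissible policy has $c^\pi\le r$ on $\Theta$ if and only if (2) holds.

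Taking $\Theta=\{\nu\}$ shows that $V(\nu)$ is the best constant at $\nu$. Taking $r$ constant gives the best worst-case constant,
$$\inf_\pi\sup_{\nu\in\Theta}c^\pi(\nu)=\sup_\Pi W(\Pi).$$
In two cases, one policy is best everywhere.

**Corollary 4.4 (Instance optimality).** Suppose that $\lambda=0$, or that the laws of the absolutely safe actions determine the instance. Then $W(\Pi)=\int V\,d\Pi$ for every $\Pi$. If $V$ is also finite and upper semicontinuous on $\Theta$, one admissible policy has $\mathrm{Reg}_T(\nu)/\ell_T\to V(\nu)$ at every $\nu\in\Theta$.

When $\lambda=0$, the function $V$ is the value of the Graves–Lai program with sampling restricted to reachable actions. For every $\lambda>0$, Mara's dilemma can be arbitrarily costly.

**Theorem 4.5 (Impossibility result).** Let $\lambda>0$ and $0<\epsilon\le\min\{1/2,\sqrt\lambda\}$. There is a two-dimensional Gaussian linear bandit with three actions and one linear safety constraint that has the following property. It contains two regular instances $\nu^+,\nu^-$, each with finite $V$, and every admissible policy satisfies
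$$c^\pi(\nu)\ge\frac{\lambda}{6\epsilon^2}\max\{1,V(\nu)\}$$
at one of them.

For a finite class, the Graves–Lai constant is the value of a linear program. Choosing which actions to unlock makes the problem harder.

**Proposition 4.6.** For each fixed $\lambda>0$, computing $V(\nu)$ for an explicitly listed finite class is NP-hard.

## 5 Bounds for Combinatorial Semi-Bandits

We now take the model of Hou, Tan and Zhong (2023). There are $L$ independent items with arbitrary laws $\nu_i$ on $[0,1]$, means $\mu_i$ and variances $\sigma_i^2$. The actions, called *solutions*, are the nonempty members of a downward-closed family that contains all singletons and whose sets have size at most $K$. Playing $S$ reveals the rewards of its items.

Put $\mu_S=\sum_{i\in S}\mu_i$ and $\sigma_S^2=\sum_{i\in S}\sigma_i^2$, and fix a budget $\bar\sigma^2>1/4$. Solutions with $|S|\le4\bar\sigma^2$ are absolutely safe. For the others, $\mathcal U_S=\{\sigma_S^2\ge\bar\sigma^2\}$. Let $\mathcal M^\circ$ consist of the instances with $\sigma_S^2\ne\bar\sigma^2$ for all $S$. In this model,
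$$D_x(\nu,\nu')=\sum_{i=1}^Lw_i\,\mathrm{KL}(\nu_i,\nu_i'),\qquad w_i=\sum_{S\ni i}x_S.$$

**Theorem 5.1 (Exact regret at every instance).** At every regular instance, $V(\nu)$ is finite and every admissible policy has
$$\mathrm{Reg}_T(\nu)\ge\big(V(\nu)-o(1)\big)\ln(T/\delta_T).$$
One admissible policy has
$$\mathrm{Reg}_T(\nu)=\big(V(\nu)+o(1)\big)\ln(T/\delta_T)$$
at all regular instances simultaneously.

Let $\Delta_{\min}$ be the smallest gap of a safe suboptimal solution, and let $\Delta^{\rm v}=\min_S|\sigma_S^2-\bar\sigma^2|$.

**Proposition 5.2 (An explicit bound).** Suppose that $1/2\le\bar\sigma^2\le K/4$, and put $h=\min\{\Delta^{\rm v},\bar\sigma^2/K\}$. For a universal constant $C$ and every regular instance,
$$V(\nu)\le CL\Big(\frac1{\Delta_{\min}}+\frac1{h^2}\Big).$$

For comparison, take $\delta_T=T^{-c}$, $\mu^\star$ of order $K$, and gaps of comparable size across items. The upper bound of Hou, Tan and Zhong then has order $(KL/\Delta_{\min}+K^2L/(\Delta^{\rm v})^2)\ln T$. When $\Delta^{\rm v}\le\bar\sigma^2/K$, Proposition 5.2 removes both powers of $K$ for every family. The result has the order of their lower bound.

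## 6 Proof Sketch of the Main Result (Corollary 4.3)

For the lower bound, we run the policy on all instances at once, using the same samples of an action whenever its law is the same. For each outcome of the randomness, the order of first plays and the sample counts form a non-anticipating map from instances to schedules. A change of measure shows that its moves are legal with high probability. A policy therefore yields a randomized strategy whose cost is essentially at most its normalized regret.

For the upper bound, the difficulty is that a strategy may depend discontinuously on laws that the agent can only estimate. Given a prior, we keep a compact subset of each decision region and lose little prior mass. Non-anticipation separates these subsets *in the coordinates that are already open*, so Follow can tell them apart safely. This matches $W(\Pi)$ for one prior. A separation argument then produces a finite mixture that works at every instance of a compact set, and we let that set grow with $T$.

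## Appendices

Appendix A collects auxiliary results. Appendices B and C prove the upper and lower bounds. Appendix D treats instance optimality and semi-bandits, and Appendix E discusses limitations.

## A Auxiliary Results

We use the Donsker–Varadhan formula
$$\mathrm{KL}(P,Q)=\sup_f\,(Pf-\ln Qe^f),$$
where $f$ ranges over bounded continuous functions (Dupuis and Ellis, 1997, Lemma 1.4.3). It implies that $D_x$ is jointly lower semicontinuous. We regard the observations of each action as an i.i.d. sequence drawn in advance. The unit vector of action $a$ is $\mathbf 1_a$.

**Lemma A.1.** Let $C\subset\mathcal M$ be compact and $\beta\ge0$.

1. The set of $\nu$ such that $D_x(\nu,\cdot)>\beta$ on $C$ is open.
2. If $D_x(\nu,\nu')>\beta$ for every $\nu'\in C$ with $\nu'_a=\nu_a$, then $D_{x+t\mathbf 1_a}(\nu,\cdot)>\beta$ on $C$ for all large $t$.
3. The set of instances at which a given move is legal is Borel.

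*Proof.* In part 1, the complement is the projection of a compact set. In part 2, the compact sets $\{\nu'\in C:D_{x+t\mathbf 1_a}(\nu,\nu')\le\beta\}$ decrease and have empty intersection, so one of them is empty. For part 3, openings are covered by part 1. The set where a commitment is illegal is the projection of a $\sigma$-compact set, because $\mathcal B_a$ is $\sigma$-compact. ∎

The next test is in the spirit of Hoeffding (1965) and Zeitouni and Gutman (1991).

**Lemma A.2.** Let $G,C\subset\mathcal M$ be compact, let $x$ have support $U$, and suppose that $D_x>\beta$ on $G\times C$. Form $\hat\nu_a$ from $n_a=\lceil x_a\ell\rceil$ samples. There are $\rho,\gamma>0$ such that, for all large $\ell$,
$$\sup_{\nu'\in C}\mathbb P_{\nu'}\big(d_U(\hat\nu,G)\le\rho\big)\le e^{-(\beta+\gamma)\ell}.$$

*Proof.* For a tuple $f=(f_a)_{a\in U}$ of bounded continuous functions, put
$$J_f(Q,\nu')=\sum_{a\in U}x_a\big(Q_af_a-\ln\nu'_ae^{f_a}\big).$$
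Each $J_f$ is continuous, and $\sup_fJ_f=D_x$. By compactness, there are $\gamma>0$ and a finite family of tuples with $\max_fJ_f>\beta+4\gamma$ on $G\times C$.

The difference $J_f(Q,\nu')-J_f(\nu,\nu')$ does not depend on $\nu'$. Since $G$ is compact, we can choose $\rho$ so that this difference is at most $\gamma$ in absolute value whenever $\nu\in G$ and $d_U(Q,\nu)\le\rho$. The event in the lemma then implies $J_f(\hat\nu,\nu')>\beta+3\gamma$ for some $f$ in the family.

Let $Y_{a,n}$ be the samples. Under $\nu'$, the variable
$$Z_f=\sum_{a\in U}\sum_{n\le n_a}\big(f_a(Y_{a,n})-\ln\nu'_ae^{f_a}\big)$$
satisfies $\mathbb E e^{Z_f}=1$. Also $Z_f=\ell J_f(\hat\nu,\nu')+O(1)$, uniformly. Markov's inequality and a union bound finish the proof. ∎

For Expand$(\rho)$, let $\mathcal E$ be the event that, for every action, the empirical law of its first $\lceil\ell/\rho^2\rceil$ samples is within $\rho$ of the truth. By (1),
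$$\mathbb P(\mathcal E^c)\le(2|\mathcal A|/\rho)\,e^{-2\ell}.\tag{3}$$
On $\mathcal E$, Expand plays no unsafe action.

**Lemma A.3.** Let $\nu\in\mathcal M^\circ$, let $a\in R(\nu)$ be optimal, and let $C_a\subset\mathcal B_a$ be compact. There is $\rho_\nu>0$ with the following property. If $\rho\le\rho_\nu$ and the true instance is within $\rho_\nu$ of $\nu$, then on $\mathcal E$, Expand$(\rho)$ ends with $U\supset R(\nu)$ and $d_U(\hat\nu,C_a)>\rho$.

*Proof.* An instance of $\mathcal M^\circ$ that agrees with $\nu$ on $R(\nu)$ has the same reachable set. By Assumption 2.2 it has the same $\mu^\star$, so it is not in $\mathcal B_a$. Compactness gives $d_{R(\nu)}(\nu,C_a)>0$. It also gives $d_{R_j(\nu)}(\nu,\mathcal U_b)>0$ for each $b\in R_{j+1}(\nu)$.

Take $3\rho_\nu$ smaller than these finitely many distances. On $\mathcal E$, the estimates are within $2\rho_\nu$ of $\nu$, so the corresponding distances from $\hat\nu$ exceed $\rho$. Induction on $j$ shows that the final set $U$ contains every $R_j(\nu)$, and the second claim follows. ∎

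## B Proof of the Upper Bound

### B.1 Protocols

Fix a compact set $F$ of regular instances and compact sets $C_a\subset\mathcal B_a$. A *protocol* is a procedure that ends by committing or aborting and satisfies the following for some $M,\gamma>0$ and all large $T$.

- **(P0)** It lasts at most $M\ell$ rounds.
- **(P1)** At every $\nu\in\mathcal M$, it plays or commits to an unsafe action with probability at most $e^{-(\lambda+\gamma)\ell}$.
- **(P2)** At every $\nu\in C_a$, it commits to $a$ with probability at most $e^{-(\kappa+\gamma)\ell}$.
- **(P3)** At every $\nu\in F$, it aborts with probability at most $e^{-\gamma\ell}$.

Cover $F$ by finitely many of the balls in Lemma A.3, and let $\rho_0$ be their smallest radius. Then Default is a protocol, since each event in (P1)–(P3) is contained in $\mathcal E^c$ and (3) applies. Fix $p$ such that the sum of the gaps of its plays is at most $p\ell$ for large $T$.

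Call a continuous function $f$ on $F$ *attainable* if some protocol has, for all large $T$ and all $\nu\in F$, expected regret at most $f(\nu)\ell$ during its run. The set $\mathcal H$ of attainable functions is nonempty and upward closed. It is convex, because we may choose between two protocols by tossing a coin.

### B.2 Matching the value for one prior

**Lemma B.1.** For every probability measure $\Pi$ on $F$, we have $\inf_{f\in\mathcal H}\int f\,d\Pi\le W(\Pi)$.

*Proof.* Fix $\varepsilon>0$ and a strategy whose average $\mathrm{cost}_p$ is at most $W(\Pi)+\varepsilon$.

**Step 1: strengthening the strategy.** At every stage, add $\varepsilon$ to the allocation of each open action. This preserves legality and costs at most $\varepsilon|\mathcal A|\bar\Delta$.

Next fix $t>0$ and modify each final move that commits to $a$ with allocation $x$. If $D_{x+t\mathbf 1_a}(\nu,\cdot)>\kappa$ on all of $C_a$, commit with allocation $x+t\mathbf 1_a$. Otherwise quit with allocation $x$. The extra samples are free, since $a=a^\star(\nu)$. The rule is Borel and uses only the open laws, so the result $s$ is a strategy.

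By Lemma A.1(2), the prior probability of an additional quit tends to zero as $t\to\infty$. Fix $t$ so that the average cost rises by at most $\varepsilon$.

Running Follow with any of the schedules of $s$, and then Default, takes at most $M\ell$ rounds for large $T$. The constant $M$ is now fixed and does not depend on the choices below.

**Step 2: separating the schedules.** By inner regularity, choose compact sets $G_\zeta\subset F\cap s^{-1}(\zeta)$ whose union $G$ satisfies $\Pi(F\setminus G)\le\varepsilon/(M\bar\Delta)$. Discard the schedules for which $G_\zeta$ is empty.

Suppose that $\zeta$ and $\zeta'$ first differ at stage $j$. By non-anticipation, no member of $G_\zeta$ agrees with a member of $G_{\zeta'}$ on $U_j$. For small $\rho$, compactness therefore gives
$$d_{U_j}(G_\zeta,G_{\zeta'})>2\rho\tag{4}$$
for every such pair. The two schedules cannot both survive the first pruning of stage $j$. This proves the assertion in step 2 of Follow.

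Decrease $\rho$ so that Lemma A.2 applies to every opening and commitment of every schedule. For an opening of $b$, use $(G_\zeta,\mathcal U_b,\lambda)$. For a commitment to $a$, use $(G_\zeta,C_a,\kappa)$.

Follow carries out an instruction only if one of the corresponding tests passes. Each test involves fixed initial segments of the sample sequences, and there are finitely many tests. A union bound gives (P1) and (P2). Hence Follow, with Default run after an abort, is a protocol. It inherits (P3) from Default.

**Step 3: a continuous regret bound.** Suppose that $\nu\in F$ and $d(\nu,G_\zeta)\le\rho/2$. By (4), this holds for at most one $\zeta$.

By (1), the empirical laws at all the finitely many sample sizes that Follow can use are within $\rho/2$ of $\nu$, except with probability $o(1)$ uniformly in $\nu$. On that event $\zeta$ is never discarded, so it is the schedule executed. The expected regret divided by $\ell$ is thus at most $\mathrm{cost}_p(\zeta,\nu)+o(1)$. At every instance it is also at most $M\bar\Delta$.

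Let $\psi(\nu)=(1-2d(\nu,G)/\rho)_+$ and define
$$f(\nu)=\psi(\nu)\,\mathrm{cost}_p(\zeta,\nu)+(1-\psi(\nu))M\bar\Delta+\varepsilon,$$
where the first term is zero if $\psi(\nu)=0$. This function is continuous and attainable. Since $\psi=1$ on $G$,
$$\int f\,d\Pi\le\int_G\mathrm{cost}_p(s(\nu),\nu)\,d\Pi+O(\varepsilon)\le W(\Pi)+O(\varepsilon).$$
Here we may assume that $M\bar\Delta$ also bounds every $\mathrm{cost}_p(\zeta,\cdot)$, by enlarging $M$ in Step 1. The implied constants then depend only on $|\mathcal A|$ and $\bar\Delta$. Let $\varepsilon\to0$. ∎

### B.3 From priors to every instance

**Lemma B.2.** If $g$ is continuous on $F$ and $\int g\,d\Pi>W(\Pi)$ for every probability measure $\Pi$ on $F$, then $g\in\mathcal H$.

*Proof.* Otherwise $\mathcal H$ is disjoint from the open convex set $O=\{f\in C(F):f<g\text{ everywhere}\}$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\Pi$ with $\int f'\,d\Pi\le\int f\,d\Pi$ for all $f'\in O$ and $f\in\mathcal H$.

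This functional is bounded above on the downward closed set $O$, so $\Pi$ is positive. Normalize it to a probability measure and let $f'$ increase to $g$. Lemma B.1 gives $\int g\,d\Pi\le W(\Pi)$, a contradiction. ∎

*Proof of Theorem 4.1.* First consider Base. By (3), for large $T$ its event $\mathcal E$ fails with probability at most $\delta_T/(2T)$, uniformly on $\mathcal M$. At a fixed $\nu\in\mathcal M^\circ$ and for large $T$, Lemma A.3 shows that on $\mathcal E$ the set $U$ is safe and contains an optimal action. Expansion takes $O(\ell^2)$ rounds, and UCB has regret $O_\nu(\ln T)$ for sub-Gaussian rewards (Lattimore and Szepesvári, 2020, Theorem 7.1). So Base has regret $O_\nu(\ell^2)$.

Choose compact sets $F_k\uparrow\Theta$ and $C_a^k\uparrow\mathcal B_a$. By Baire's theorem, the upper semicontinuous function $r$ is a decreasing limit of continuous functions $r_k$. Put $g_k=r_k+1/k$. By (2) and Lemma B.2, a protocol $P_k$ for $(F_k,(C^k_a)_a)$ attains $g_k$. The proofs above remain valid when protocols are restricted to finite mixtures of those built in Lemma B.1, so $P_k$ can be taken to consist of the first two parts of SafeUnlock.

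Recall that $\delta_T=e^{-(\lambda+o(1))\ell}$ and $1/T=e^{-(\kappa+o(1))\ell}$. Choose $T_1<T_2<\cdots$ so that, for $T\ge T_k$:

- $P_k$ lasts at most $\ell^2$ rounds, and its regret is at most $g_k\ell$ on $F_k$;
- its probabilities in (P1), (P2) and (P3) are at most $\delta_T/2$, $1/T$ and $\ell^{-2}$, respectively;
- Base is unsafe with probability at most $\delta_T/2$.

For $T_k\le T<T_{k+1}$, run $P_k$, and run Base if it aborts. For $T<T_1$, play an absolutely safe action, which exists by Assumption 2.2. This policy meets the safety requirement at every horizon.

Fix $\nu\in\mathcal M^\circ$. For large $k$, we have $\nu\in C_a^k$ whenever $\Delta_a(\nu)>0$. The expected regret after a commitment is then at most $|\mathcal A|\bar\Delta$. The total regret is $O_\nu(\ell^2)=T^{o(1)}$, so the policy is admissible.

If $\nu\in\Theta$, then $\nu\in F_k$ for large $k$, and Base is used with probability at most $\ell^{-2}$. Hence $\mathrm{Reg}_T(\nu)\le g_k(\nu)\ell+O_\nu(1)$, and $g_k(\nu)\to r(\nu)$. ∎

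## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.2

**Step 1: a policy defines a random strategy.** There are jointly Borel maps $\phi_a$ such that $\phi_a(P,\xi)$ has law $P$ when $\xi$ is uniform on $[0,1]$ (Kallenberg, 2002, Lemma 3.22). Generate the samples as $Y_{a,n}=\phi_a(\nu_a,\xi_{a,n})$ with independent uniforms $\xi_{a,n}$. Let $\omega$ collect these uniforms and the policy's own randomness. We use the same $\omega$ at all instances.

Fix $\varepsilon>0$ and a positive multiple $N$ of $\varepsilon$. In a run of the policy, let $b_1,\dots,b_m$ be the distinct actions in order of first use, and put $U_j=\{b_1,\dots,b_j\}$. Let $n_{j,a}$ be the count of $a$ just before $b_{j+1}$ is first used, or at the end if $j=m$. For $a\in U_j$, put
$$x_{j,a}=\min\Big\{N,\ \varepsilon\Big\lceil\frac{n_{j,a}}{\varepsilon\ell}\Big\rceil+\varepsilon\Big\}.$$
The *raw instruction* at stage $j<m$ is to open $b_{j+1}$. At stage $m$ it is to commit to the most played action, with a fixed rule for ties. Replace the first illegal instruction, if there is one, by quitting. Call the resulting schedule $s_\omega(\nu)$.

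The map $s_\omega$ has finite range and is jointly measurable in $(\omega,\nu)$, by Lemma A.1(3). If two instances agree on $U_j$, their runs coincide until an action outside $U_j$ is chosen or time ends. Legality at stage $j$ depends only on the laws on $U_j$. So $s_\omega$ is a strategy for every $\omega$.

Its cost is at most $|\mathcal A|N\bar\Delta+p$, and
$$\mathbb E\,\mathrm{cost}_p(s_\omega(\nu),\nu)\le\frac{\mathrm{Reg}_T(\nu)}{\ell}+2\varepsilon|\mathcal A|\bar\Delta+p\,\mathbb P_\nu(\text{quit}).\tag{5}$$

**Step 2: quitting is rare.** Fix a regular $\nu$ with $c^\pi(\nu)<\infty$. We claim that
$$\lim_{N\to\infty}\limsup_{T\to\infty}\mathbb P_\nu(\text{quit})=0.\tag{6}$$

For $N_1>0$, let $\mathcal G$ be the event that no unsafe action is played and each $a\ne a^\star$ is played at most $N_1\ell$ times. Safety and Markov's inequality give $\limsup_T\mathbb P_\nu(\mathcal G^c)=O_\nu(1/N_1)$. On $\mathcal G$, for large $T$, the most played action is $a^\star$.

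On $\mathcal G$, the open set, the raw instruction and the coordinates $(x_a)_{a\ne a^\star}$ range over a finite set of *patterns* that does not depend on $T$. Take $N>N_1+2\varepsilon$ so large that every pattern that is legal for some value of $x_{a^\star}$ is legal for $x_{a^\star}=N$.

Consider an illegal raw move $(U,x,\text{instruction})$ that can occur on $\mathcal G$. Let $\beta=\lambda$ if it opens an action $b$, and $\beta=\kappa$ if it commits. Illegality provides a witness $\nu'$, in $\mathcal U_b$ or $\mathcal B_{a^\star}$ respectively, with $D_x(\nu,\nu')\le\beta$.

If $x_{a^\star}=N$, we can take $\nu'_{a^\star}=\nu_{a^\star}$. For a commitment this is part of the definition. For an opening it follows from Lemma A.1(2), since the pattern is illegal for every value of $x_{a^\star}$.

Let $E$ be the event that the run produces this raw move. For an opening, safety gives $\mathbb P_{\nu'}(E)\le\delta_T$. For a commitment, $a^\star$ is played at least $T/|\mathcal A|$ times and has a positive gap at $\nu'$, so admissibility gives $\mathbb P_{\nu'}(E)\le T^{-1+o(1)}$. In both cases,
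$$\mathbb P_{\nu'}(E)\to0\qquad\text{and}\qquad\mathbb P_{\nu'}(E)\le e^{-(\beta-o(1))\ell}.\tag{7}$$

If $\nu$ and $\nu'$ agree on $U$, then $\mathbb P_\nu(E)=\mathbb P_{\nu'}(E)\to0$.

Otherwise, the divergences $k_a=\mathrm{KL}(\nu_a,\nu'_a)$ for $a\in U$ are finite and not all zero. Put $2\gamma=\varepsilon\sum_{a\in U}k_a>0$. On $E$, every action with $k_a>0$ has $x_a<N$, so it has been played at most $(x_a-\varepsilon)\ell$ times when the move occurs. Moreover,
$$\sum_{a\in U}(x_a-\varepsilon)k_a\le\beta-2\gamma.$$
Apply the strong law of large numbers to the partial sums of the log-likelihood ratios of each action. Outside an event of $\mathbb P_\nu$-probability $o(1)$, the log-likelihood ratio of the history up to this move is at most $(\beta-\gamma)\ell$ on $E$. A change of measure and (7) give
$$\mathbb P_\nu(E)\le o(1)+e^{(\beta-\gamma)\ell}\,\mathbb P_{\nu'}(E)\to0.$$

There are finitely many raw moves. Thus $\limsup_T\mathbb P_\nu(\text{quit})=O_\nu(1/N_1)$ for all large $N$, which proves (6).

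**Step 3: averaging.** We may assume that $\int c^\pi\,d\Pi<\infty$. Each $s_\omega$ is a strategy, so
$$\inf_s\int\mathrm{cost}_p(s(\nu),\nu)\,d\Pi\le\int\mathbb E\,\mathrm{cost}_p(s_\omega(\nu),\nu)\,d\Pi.$$
For fixed $N$ the integrand is bounded. Let $T\to\infty$, using the reverse Fatou lemma and (5). Then let $N\to\infty$, using (6) and dominated convergence. The left side is at most $\int c^\pi d\Pi+2\varepsilon|\mathcal A|\bar\Delta$. Let $\varepsilon\to0$ and take the supremum over $p$.

The same proof works along any subsequence of horizons. For a point mass $\Pi$, this gives the statement about the lower limit. ∎

### C.2 Proof of Theorem 4.5

Take the actions
$$a_1=(\epsilon,0),\qquad a_2=(1,0),\qquad a_3=(1,1),$$
and parameters $\theta,\varphi\in[-1,1]^2$. Playing $a$ reveals the reward $\langle\theta,a\rangle$ and the risk $\langle\varphi,a\rangle$, each with independent standard Gaussian noise. The action is unsafe if $\langle\varphi,a\rangle\ge1+\epsilon$.

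Then $a_1$ and $a_2$ are absolutely safe, and $a_3$ can be unsafe only if $\varphi_1\ge\epsilon$. On $\mathcal M^\circ=\{\varphi_1<\epsilon\}$ all three actions are reachable, so both assumptions hold.

Let $\nu^\pm$ have $\varphi=0$ and $\theta=(-1/2,\pm1)$. Their gaps are as follows.

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $\nu^+$ | $(1+\epsilon)/2$ | $1$ | $0$ |
| $\nu^-$ | $0$ | $(1-\epsilon)/2$ | $(3-\epsilon)/2$ |

Let $u$ and $v$ be the allocations of $a_1$ and $a_2$. The least distinguishable instance in $\mathcal U_{a_3}$ keeps $\theta$ and has $\varphi=(\epsilon,1)$. So at either instance, opening $a_3$ is legal exactly when
$$\epsilon^2u+v>2\lambda/\epsilon^2.\tag{8}$$

At $\nu^-$, meet (8) with free samples of $a_1$. An instance in $\mathcal B_{a_1}$ with the same law at $a_1$ must raise the mean of $a_3$ by more than $\Delta_{a_3}$. An allocation $2/\Delta_{a_3}^2$ on $a_3$ therefore permits commitment. Hence $V(\nu^-)\le2$.

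At $\nu^+$, meet (8) with $a_2$ alone, so that $v>2$. An instance in $\mathcal B_{a_3}$ with the same law at $a_3$ has $\theta_1'>1/2$, which gives $D_x>v/2>1$. Hence $V(\nu^+)\le2\lambda/\epsilon^2$.

Now take a strategy that quits at neither instance. It opens $a_3$ at $\nu^+$. The two instances agree on $\{a_1,a_2\}$, so it opens $a_3$ at $\nu^-$ with the same $(u,v)$. Its costs are at least $v/4$ at $\nu^-$ and $u/2$ at $\nu^+$.

Apply Theorem 4.2 with prior weights proportional to $4$ on $\nu^-$ and $2\epsilon^2$ on $\nu^+$. Quitting does not help when $p$ is large, so (8) gives
$$4c^\pi(\nu^-)+2\epsilon^2c^\pi(\nu^+)\ge2\lambda/\epsilon^2.$$
Put $\Lambda=\lambda/(6\epsilon^2)$. If both $c^\pi(\nu^-)<2\Lambda$ and $c^\pi(\nu^+)<(2\lambda/\epsilon^2)\Lambda$, the left side would be less than $12\Lambda=2\lambda/\epsilon^2$. One of these two inequalities therefore fails, which proves the theorem. ∎

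### C.3 Proof of Proposition 4.6

Take a set cover instance with sets $S_1,\dots,S_m$. For each $j$, create a *key* and a *door*, both with reward $0$. Add a *goal* with reward $1$. At the instance $\nu$, all actions are safe, keys emit a signal with law $N(0,1/2)$, and doors emit the signal $0$. The class also contains the following instances.

- For each $j$, an instance at which door $j$ is unsafe and key $j$ emits $N(1,1/2)$.
- For each element $u$, an instance at which the goal is unsafe and every door $j$ with $u\in S_j$ emits $1$.

All other laws are as in $\nu$. Both assumptions hold with $\mathcal M^\circ=\mathcal M$, since the goal is reachable whenever it is safe and the keys are optimal otherwise.

At $\nu$, door $j$ can be opened exactly when key $j$ has allocation greater than $\lambda$. The goal can be opened exactly when the doors with positive allocation form a cover. The goal has gap zero at every instance, so commitment needs no further evidence. Therefore $V(\nu)$ is $\lambda$ times the size of a minimum cover. ∎

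## D Tightness at Every Instance

### D.1 Proof of Corollary 4.4

Rounding allocations up to a rational grid preserves legality. So $V$ is an infimum over countably many schedules and is Borel. Since $\mathrm{cost}_p\ge\min\{V,p\}$, we have $W(\Pi)\ge\int V\,d\Pi$.

For the reverse inequality, fix a rational $\varepsilon>0$ and begin with an opening phase.

- If the absolutely safe actions determine the instance, open all of them at no cost.
- If $\lambda=0$, keep allocation $\varepsilon$ on every open action and make legal openings in a fixed order until none remains. This opens exactly $R(\nu)$. No legal schedule opens any other action, and the revealed laws determine $\mu^\star$ by Assumption 2.2.

In both cases the player now knows the cost and legality of every continuation. Every legal schedule yields a continuation at an extra cost of at most $\varepsilon|\mathcal A|\bar\Delta$.

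Enumerate the continuations with rational allocations. Choose the cheapest legal one among the first $n$, or quit if that is cheaper. This is a strategy. As $n\to\infty$, its average cost tends to at most $\int\min\{V,p\}\,d\Pi+\varepsilon|\mathcal A|\bar\Delta$. Thus $W(\Pi)=\int V\,d\Pi$. The last assertion follows from Theorems 4.1 and 4.2 with $r=V$. ∎

### D.2 Proof of Theorem 5.1

Product laws on $[0,1]^L$ form a compact class, on which means and variances are continuous. Singletons are absolutely safe and determine the instance, so every safe solution is reachable. By Theorem 4.2 and Corollary 4.4, it remains to show that $V$ is finite and upper semicontinuous.

Fix a regular $\nu$ with optimal solution $S^\star$, and let $\bar{\mathcal B}$ be the closure of $\mathcal B_{S^\star}$. The compact set $\bar{\mathcal B}\cup\mathcal U_{S^\star}$ does not contain $\nu$. So $\sum_i\mathrm{KL}(\nu_i,\nu'_i)$ is bounded away from zero on it. A large allocation on the singletons permits opening and committing to $S^\star$, and $V(\nu)<\infty$.

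Take a legal committing schedule with final allocation $x$ and cost at most $V(\nu)+\varepsilon$. Modify it by opening all singletons first and giving each an extra allocation $\varepsilon$. Call the new final allocation $x'$. We claim that
$$D_{x'}(\nu,\nu')>\kappa\quad\text{for every $\nu'\in\bar{\mathcal B}$ with }\nu'_{S^\star}=\nu_{S^\star}.\tag{9}$$

For such a $\nu'$, some $S\ne S^\star$ has $\sigma_S'^2\le\bar\sigma^2$ and $\mu'_S\ge\mu^\star(\nu)$. Put $J=S\setminus S^\star$. Since $\nu$ is regular, $\nu'$ differs from $\nu$ on $J$. If every $\nu_i'$ with $i\in J$ is the point mass at $1$, then $D_{x'}=\infty$ and (9) holds.

Otherwise, an arbitrarily small mixture makes $S$ strictly safe and strictly better than $S^\star$.

- Suppose some $i\in J$ has $\sigma'_i>0$. Mix $\nu'_i$ with the point mass at $\mu'_i+\eta$, where $0<\eta<\min\{\sigma'_i,1-\mu'_i\}$. With mixing weight $t$, the mean increases and the variance becomes $(1-t)\sigma_i'^2+t(1-t)\eta^2<\sigma_i'^2$.
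- Suppose all variances on $J$ are zero. Then $\sigma_S'^2\le\sigma_{S^\star}^2<\bar\sigma^2$. Choose an item of $J$ with mean below $1$ and mix it with the point mass at $1$.

Next mix every item outside $S^\star$ with the point mass at $0$, using a much smaller weight $t'$. For each solution, its variance minus $\bar\sigma^2$ is a polynomial in $t'$ that is negative at $t'=1$. So all small $t'>0$ give an instance without variance ties.

The resulting instance $\nu''$ lies in $\mathcal B_{S^\star}$ and agrees with $\nu$ on $S^\star$. Hence $D_x(\nu,\nu'')>\kappa$. Mixing the second argument with weight $t$ raises a KL divergence by at most $-\ln(1-t)$. Letting the weights vanish gives $D_x(\nu,\nu')\ge\kappa$. The extra singleton allocations make this strict, because $\nu'\ne\nu$. This proves (9).

By Lemma A.1(2), adding enough free allocation on $S^\star$ gives $D>\kappa$ on all of $\bar{\mathcal B}$. By Lemma A.1(1), the whole schedule is now legal in a neighborhood of $\nu$. Its cost is continuous in the instance, and at $\nu$ it is at most $V(\nu)+\varepsilon(1+LK)$. Thus $V$ is upper semicontinuous. ∎

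### D.3 Proof of Proposition 5.2

We use two facts. The first is the design argument of Kiefer and Wolfowitz (1960).

**(a)** Every nonempty family $\mathcal C$ of solutions carries a distribution whose item marginals $q_i$ satisfy $\sum_{i\in S}1/q_i\le L$ for all $S\in\mathcal C$. To see this, maximize $\sum_i\ln q_i$ over the items that occur in $\mathcal C$, and differentiate toward the point mass at $S$.

**(b)** Suppose that $\sum_{i\in S}1/w_i\le\eta^2$ and $D_x(\nu,\nu')\le1$. Then the mean and variance of every subset of $S$ change by less than $\eta$ from $\nu$ to $\nu'$. Indeed, the mean and the variance $\min_{m\in[0,1]}\mathbb E(X-m)^2$ of an item each change by at most the total variation distance. By the Pinsker and Cauchy–Schwarz inequalities, these distances sum to at most $\eta/\sqrt2$.

Put $\eta_j=K2^{-j}$ and
$$\mathcal C_j=\{S:\ \mu_S\ge\mu^\star-2\eta_j,\ \sigma_S^2\le\bar\sigma^2+2\eta_j\}.$$
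We build a legal schedule in steps so that, after $j$ steps,
$$\sum_{i\in S}1/w_i\le\eta_j^2\quad\text{for all }S\in\mathcal C_j.\tag{10}$$
The family $\mathcal C_0$ contains every solution. Allocation $1/K$ on each singleton gives (10) for $j=0$ at cost at most $L$.

For the next step, write $\eta=\eta_j$. Distribute mass $4L/\eta^2$ over $\mathcal C_{j+1}$ according to (a). Replace each $S$ by subsets that cover it, and give each subset the mass of $S$. This establishes (10) for $j+1$.

By (b), a subset may be opened before this allocation is added if its variance is at most $\bar\sigma^2-\eta$. An absolutely safe subset may always be opened. We choose the subsets in three cases.

**Case 1: $\eta<h$.** Since $\sigma_S^2\le\bar\sigma^2+\eta$, the variance gap forces $\sigma_S^2\le\bar\sigma^2-h$. Use $S$ itself. Its gap is at most $\eta$, so the step costs at most $4L/\eta$.

**Case 2: $h\le\eta\le\bar\sigma^2/16$.** Use $S$ itself if $\sigma_S^2\le\bar\sigma^2-\eta$. Otherwise, sort its items by decreasing variance. The even positions carry variance at least $(\sigma_S^2-1/4)/2\ge3\bar\sigma^2/16$.

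Let $m=\lceil6K\eta/\bar\sigma^2\rceil$. Let $J_1$ and $J_2$ consist of the first $m$ odd and the first $m$ even positions, or all of them if there are fewer. Each has variance at least
$$\min\{1,2m/K\}\cdot3\bar\sigma^2/16\ge2\eta.$$
So $S\setminus J_1$ and $S\setminus J_2$ may be opened, and they cover $S$. Each has gap at most $\eta+m\le8\eta/h$. The step costs at most $64L/(\eta h)$.

**Case 3: $\eta\ge h$ and $\eta>\bar\sigma^2/16$.** Split $S$ into at most $\lceil K/\lfloor4\bar\sigma^2\rfloor\rceil\le K/\bar\sigma^2$ absolutely safe subsets. Each has gap at most $K$, so the step costs at most $4LK^2/(\bar\sigma^2\eta^2)$.

Stop after the first step with $\eta<\min\{\Delta_{\min},h\}$. The family used in that step is $\{S^\star\}$, so $S^\star$ is now open.

Let $\nu'$ agree with $\nu$ on $S^\star$ and have $D_x(\nu,\nu')\le1$. Every $S\ne S^\star$ lies in $\mathcal C_j\setminus\mathcal C_{j+1}$ for one of the steps taken. Thus $\mu_S<\mu^\star-\eta_j$ or $\sigma_S^2>\bar\sigma^2+\eta_j$. By (10) and (b), at $\nu'$ the solution $S$ is worse than $S^\star$ or unsafe. So $\nu'\notin\mathcal B_{S^\star}$, and commitment is legal.

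The costs in the three cases are geometric series. Their sums are, respectively,
$$O\Big(\frac{L}{\min\{\Delta_{\min},h\}}\Big),\qquad O\Big(\frac L{h^2}\Big),\qquad O\Big(\frac{LK^2}{\bar\sigma^6}\Big).$$
Since $h\le\bar\sigma^2/K\le1/4$ and $\bar\sigma^2\ge1/2$, the proposition follows. ∎

## E Additional Discussions and Future Research

**The problem formulation.** Hou, Tan and Zhong use signed gaps, under which an unsafe solution can earn negative regret. We use positive parts so that a policy cannot profit from its permitted failure probability. For admissible semi-bandit policies the two regrets differ by at most $KT\delta_T$, so Theorem 5.1 holds for both when $T\delta_T=o(\ell_T)$. We also require subpolynomial regret at instances with tied optimal means, and we assume no knowledge of the item laws beyond their support.

**Other constraints.** Corollary 4.3 uses only Assumptions 2.1 and 2.2. It applies to correlated items, several simultaneous constraints and continuous risk measures such as CVaR, whenever these assumptions hold.

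**Limitations.** The results are asymptotic and concern finitely many actions and a known horizon. The mixture in SafeUnlock comes from a separation argument, and we do not claim an efficient implementation. Finite-time versions of Corollary 4.3, and classes in which the game can be solved efficiently, remain open.
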